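\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\str}{\mathrm{str}}
\newcommand{\Ot}{\tilde{\mathcal O}}

\title{What Does It Take to Prove the BRACE Guarantees?\\
\large A Residual Argument for Bandits with Noncompliance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
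\maketitle

\begin{abstract}
BRACE is Della Penna's algorithm for contextual bandits in which the recommended treatment need not be the one received. Its main theorem asserts anytime-valid intervals for policy values, together with identification of the best recommendation policy and of the best treatment policy.

We give a short and complete proof whose only external input is Hoeffding's inequality. Structural coverage follows from averaging one scalar residual, with no estimate for the compliance matrix. That matrix is examined at a single deterministic phase, and only to bound the stopping time. The validity, correctness and regret claims are proved as stated, for the unchanged algorithm and at level $1-\delta$. The two stated sample bounds, however, are false when the number of contexts or treatments grows. We prove them with the stated dependence on all other parameters, and a noiseless example shows that the corrections are necessary. After two radii are shrunk, the same proof gives the stated recommendation rate, and the stated treatment rate up to a gap-free term.
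\end{abstract}

\section{Introduction}

In an ordinary bandit, each observation is a sample of the arm one wants to evaluate, and a confidence interval takes one line. Under noncompliance the learner picks a recommendation $Z$, the unit receives a possibly different treatment $X$, and treatment means must be recovered by inverting an estimated compliance matrix. The analysis then appears to require matrix concentration and perturbation theory at every step.

Bandits with observed noncompliance were studied by Della Penna, Reid, and Balduzzi~\cite{dellapenna2016} and given an instrumental-variable (IV) formulation by Kallus~\cite{kallus2018}. For $S$ contexts and $K$ treatments, Della Penna~\cite{dellapenna2026} proposed BRACE. Theorem~6.3 of that paper asserts three guarantees with probability at least $1-\delta$:
\begin{enumerate}[leftmargin=2em]
    \item \textbf{INF:} all policy-value intervals are valid at all times;
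    \item \textbf{REC:} the algorithm commits to the best recommendation policy within $\Ot(K/(\nu_{\min}\Delta_\rec^2))$ rounds, with regret of the order of the commitment time;
    \item \textbf{TRT:} it outputs the best treatment policy within $\Ot(L^2K/(\nu_{\min}\Delta_\str^2))$ rounds.
\end{enumerate}
Here $\nu_{\min}$ is the least context probability, $L$ bounds the inverse compliance matrices, and $\Delta_\rec,\Delta_\str$ are policy gaps.

\subsection*{Structural Error as an Average Residual}

Write $g$, $\mu$ and $P$ for the recommendation means, the treatment means and the compliance matrix in one context. The original argument bounds $\hat g-g$ and $\hat P-P$ separately in every phase, recombines them through a perturbation identity, and compares inverses by a Neumann series. For coverage, none of this is needed. The plug-in estimate $\hat\mu=\hat P^{-1}\hat g$ satisfies
\[
\hat\mu-\mu=\hat P^{-1}(\hat g-\hat P\mu),
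\]
and each coordinate of $\hat g-\hat P\mu$ is a sample mean of the bounded, centered scalar $Y-\mu_X$. The true matrix $P$ never appears. Once coverage is known, stopping only requires one phase in which the intervals are short.

We make three contributions.
\begin{enumerate}[leftmargin=2em]
    \item We prove the BRACE guarantees along these lines (Theorem~\ref{thm:main}), including the steps that \cite{dellapenna2026} only sketches. No lemma of that paper is used.
    \item We show that its two rates cannot hold as written (Proposition~\ref{prop:lower}). Both need an extra term $S^2/\Delta^2$, and the TRT rate needs $K^2$ in place of $K$. Theorem~\ref{thm:main} makes these corrections, which do not affect the rates for fixed $S$ and $K$.
    \item We observe that the proof supports smaller radii (Proposition~\ref{prop:trim}). With them the stated REC rate holds, and so does the stated TRT rate whenever $\Delta_\str\le K^{-1/2}$.
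\end{enumerate}

\section{Related Literature}

Every device used below is classical. What is new is their use to shorten this particular proof, and the correction of its rates.

\paragraph{Bandits with noncompliance.}
The model, the algorithm and the theorem are from Della Penna~\cite{dellapenna2026}, whose argument is the only earlier proof we know. We keep its outer structure: valid intervals prevent a wrong commitment, and short intervals force the right one. That structure is standard in best-arm identification~\cite{evendar2006}. Lemma~\ref{lem:res} is the residual form of the identity $g=P\mu$ of Kallus~\cite[Theorem~6]{kallus2018}, which is also Lemma~4.3 of~\cite{dellapenna2026}. Zhao et al.~\cite{zhao2024} study pure exploration with instruments using different estimators and adaptive designs.

\paragraph{Residual-based IV inference.}
Evaluating the residual at the true parameter, so that instrument strength plays no role in validity, is the idea of Anderson and Rubin~\cite{anderson1949}. Gautier and Tsybakov, and Gautier and Rose~\cite{gautier}, combine sup-norm bounds on residual moments with sensitivities of the empirical first-stage matrix. Our coverage argument is an elementary instance of that approach. Horowitz~\cite{horowitz2018} and Xia, Wainwright, and Newey~\cite{xia2024} give other nonasymptotic analyses based on the residual. These works concern a fixed sample rather than a sequential stopping rule.

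\paragraph{Concentration for estimated transition matrices.}
Testing an empirical kernel against one fixed vector, instead of bounding it in $\ell_1$, is a familiar way to save a dimension factor in reinforcement learning; see Azar, Munos, and Kappen~\cite{azar2013}. Where we do need an $\ell_1$ bound, we write out the usual union bound over subsets or sign vectors~\cite{weissman2003,canonne2020}. The bound on cell counts uses Chernoff's method~\cite{chernoff1952}.

\section{Finite-Context Model and Identification}

Units $(W,C,Y(1),\dots,Y(K))$ arrive i.i.d. The context $W\in[S]$ has law $\nu$, with $\nu_{\min}=\min_w\nu(w)>0$. The compliance type $C$ maps $[K]$ to $[K]$, and the potential rewards lie in $[0,1]$. After seeing $W$, the learner recommends $Z\in[K]$ and observes $X=C(Z)$ and $Y=Y(X)$. We take $K\ge2$.\footnote{For $K=1$ there is one policy, so only coverage is at issue. Then $\mu=g$, each structural interval contains the operational one, and the proof of operational coverage below applies unchanged.} Put
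\begin{gather*}
P(w)_{zx}=\Pbb(C(z)=x\mid W=w),\\
g_z(w)=\E[Y(C(z))\mid W=w],\qquad \mu_x(w)=\E[Y(x)\mid W=w].
\end{gather*}
A policy $\pi:[S]\to[K]$ from a finite class $\Pi$ has operational and structural values
\[
V^\rec(\pi)=\sum_w\nu(w)\,g_{\pi(w)}(w),\qquad
V^\str(\pi)=\sum_w\nu(w)\,\mu_{\pi(w)}(w).
\]
Throughout, $\norm{\cdot}$ is the sup norm or the operator norm it induces.

\begin{assumption}[Homogeneity]\label{asm:hom}
For all $w,x,x'$, almost surely $\E[Y(x)-Y(x')\mid W=w,C]=\mu_x(w)-\mu_{x'}(w)$.
\end{assumption}

\begin{assumption}[Invertibility]\label{asm:id}
Each $P(w)$ is invertible. In this case put $L=\max_w\norm{P(w)^{-1}}$.
\end{assumption}

Since $P(w)$ fixes the all-ones vector, $L\ge1$.

\begin{lemma}[Centered residual]\label{lem:res}
Under Assumption~\ref{asm:hom}, $\E[Y(C(z))-\mu_{C(z)}(w)\mid W=w]=0$ for all $w,z$.
\end{lemma}

\begin{proof}
The assumption says that $\E[Y(x)-\mu_x(w)\mid W=w,C]$ is the same for all $x$. Conditioning on $C$, we may therefore replace $C(z)$ by $1$, and $\E[Y(1)-\mu_1(w)\mid W=w]=0$.
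\end{proof}

\section{The BRACE Algorithm}

We recall the algorithm of~\cite{dellapenna2026} with its original constants. Phase $r=0,1,\dots$ ends at time $t_r=2^r$. All statistics use the first $t_r$ rounds, and we drop the index $r$ when it is clear.

Let $\hat\nu$ be the empirical law of the contexts. The \emph{cell} $(w,z)$ consists of the $N=N(w,z)$ rounds with $W=w$ and $Z=z$. In a nonempty cell, $\hat g_z(w)$ is the mean reward and $\hat P(w)_{zx}$ is the frequency of $X=x$. With $\lambda_r=\log(4SK(r+1)^2/\delta)$ and $\delta\in(0,1)$, the radii are
\begin{gather*}
a(w,z)=\sqrt{\frac{2\log(2^KSK(r+1)^2/\delta)}{N\vee1}},\qquad
b(w,z)=\sqrt{\frac{\lambda}{2(N\vee1)}},\\
d=\sqrt{\frac{\log(4S(r+1)^2/\delta)}{2t}},\qquad \eta=Sd.
\end{gather*}
Let $a(w)$ and $b(w)$ be the maxima over $z$. Since $4M\le 2^KM\le(4M)^{K/2}$ for $M\ge1$, every nonempty cell satisfies
\begin{equation}\label{eq:radii}
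2b(w,z)\le a(w,z)\le\sqrt{K\lambda/N}.
\end{equation}

\paragraph{Certification.}
Context $w$ is \emph{certified} if its cells are nonempty, $\hat P(w)$ is invertible, and $\norm{\hat P(w)^{-1}}\,a(w)\le1/2$. For such $w$, set
\[
\hat\mu(w)=\hat P(w)^{-1}\hat g(w),\qquad c(w)=\norm{\hat P(w)^{-1}}\,\bigl(a(w)+b(w)\bigr).
\]

\paragraph{Intervals.}
The operational local interval for $(w,z)$ is $\hat g_z(w)\pm b(w,z)$, and the structural one is $\hat\mu_z(w)\pm c(w)$. Both are intersected with $[0,1]$. The first defaults to $[0,1]$ in an empty cell, and the second in an uncertified context. If $[\ell_w,u_w]$ is the local interval for $(w,\pi(w))$, the policy interval has endpoints
\[
\LCB(\pi)=\sum_w\hat\nu(w)\,\ell_w-\eta,\qquad
\UCB(\pi)=\sum_w\hat\nu(w)\,u_w+\eta.
\]

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: BRACE~\cite{dellapenna2026}}\smallskip

Recommend uniformly at random. At the end of each phase, compute the policy intervals: operational ones for REC, structural ones for TRT and INF. Call $\hat\pi$ \emph{separated} if $\LCB(\hat\pi)>\UCB(\pi)$ for all $\pi\ne\hat\pi$.
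\begin{enumerate}[leftmargin=1.5em]
    \item \textbf{INF:} never stop, and display the latest intervals.
    \item \textbf{REC:} once some $\hat\pi$ is separated, recommend $\hat\pi(W)$ in all later rounds.
    \item \textbf{TRT:} once some $\hat\pi$ is separated, stop and return it.
\end{enumerate}
\end{minipage}}
\end{center}

\section{Theoretical Guarantees}

We define all statistics on one infinite i.i.d.\ stream of rounds with uniform recommendations. Each version of BRACE agrees with this stream until it stops or commits.

Let $B$ be an event and $\xi$ a variable, both determined by one round, with $\xi$ confined to an interval of length $R$. Suppose $B$ occurs in $N$ of the first $t$ rounds, and let $\bar\xi$ be the mean of $\xi$ over them. Given which rounds these are, their values are i.i.d. Hoeffding's inequality~\cite[Theorem~2]{hoeffding1963} therefore gives, for $N\ge1$ and $s>0$,
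\begin{equation}\label{eq:H}
\Pbb\bigl(\bar\xi-\E[\xi\mid B]>s\bigm| N\bigr)\le\exp(-2Ns^2/R^2).
\end{equation}
We write $\varepsilon=e^{-\lambda}=\delta/(4SK(r+1)^2)$, which is at most $1/(8(r+1)^2)$.

\begin{proposition}[Coverage from scalar averages]\label{prop:cover}
With probability at least $1-0.96\,\delta$, in every phase, every operational policy interval contains its value, and under Assumption~\ref{asm:hom} so does every structural one.
\end{proposition}

\begin{proof}
Apply \eqref{eq:H} to $\pm Y$ in each nonempty cell, to $\pm(Y-\mu_X(w))\in[-1,1]$ in each nonempty cell, and to the indicator of $W\in A$ over all rounds, for each $A\subseteq[S]$. The second application uses Lemma~\ref{lem:res}, and is omitted if Assumption~\ref{asm:hom} fails. This gives the following bounds, each listed with a bound on its total failure probability in phase $r$:
\begin{align}
\abs{\hat g_z(w)-g_z(w)}&\le b(w,z), & &2SK\varepsilon; \label{eq:g}\\
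\abs{(\hat g(w)-\hat P(w)\mu(w))_z}&\le 3b(w,z), & &2SK\varepsilon^{9/4}; \label{eq:res}\\
\hat\nu(A)-\nu(A)&\le\sqrt S\,d, & &(2K\varepsilon)^S. \label{eq:nu}
\end{align}
The first of these is $\delta/(2(r+1)^2)$. The second is at most $\delta/(16(r+1)^4)$, and so is the third when $S\ge2$. When $S=1$, \eqref{eq:nu} cannot fail. The sum over $r$ is thus at most $(\zeta(2)/2+\zeta(4)/8)\,\delta<0.96\,\delta$.

Suppose nothing fails. Operational local intervals are valid by \eqref{eq:g}. Structural ones are valid because, in a certified context, \eqref{eq:res} and \eqref{eq:radii} give
\begin{equation}\label{eq:local}
\norm{\hat\mu(w)-\mu(w)}
=\norm{\hat P(w)^{-1}(\hat g(w)-\hat P(w)\mu(w))}
\le3\norm{\hat P(w)^{-1}}\,b(w)\le c(w).
\end{equation}
Given $\pi$, let $f(w)\in[\ell_w,u_w]\subseteq[0,1]$ be its true local mean, so that its value is $\sum_w\nu(w)f(w)$. With $A=\{w:\hat\nu(w)>\nu(w)\}$,
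\begin{equation}\label{eq:agg}
\Bigl|\sum_w(\hat\nu(w)-\nu(w))f(w)\Bigr|\le\hat\nu(A)-\nu(A)\le\sqrt S\,d\le\eta.
\end{equation}
Hence the value lies in $[\LCB(\pi),\UCB(\pi)]$.
\end{proof}

For the stopping time, one well-sampled phase is enough.

\begin{lemma}[One good phase]\label{lem:phase}
Fix $h\ge50$ and a phase with $t\ge4Kh\lambda/\nu_{\min}$. With probability at least $1-\delta/100$, in this phase:
\begin{enumerate}[leftmargin=1.5em]
    \item every cell has $N\ge h\lambda$;
    \item if Assumption~\ref{asm:id} holds and $h\ge50L^2K$, every $\hat P(w)$ is invertible with $\norm{\hat P(w)^{-1}}\le2L$.
\end{enumerate}
\end{lemma}

\begin{proof}
A cell count is binomial with parameters $t$ and $p=\nu(w)/K$, and $tp\ge4h\lambda$. By Markov's inequality,
\[
\Pbb(N<h\lambda)\le e^{h\lambda}\,\E e^{-N}\le e^{h\lambda}(1-p/2)^t\le e^{-h\lambda}\le\varepsilon^{10}.
\]
For Item 2, condition on a value $N\ge h\lambda$ and apply \eqref{eq:H} to $\xi=v_X$ for each $v\in\{\pm1\}^K$. The row error $\max_v((\hat P(w)-P(w))v)_z$ exceeds $1/(2L)$ with probability at most $2^Ke^{-N/(8L^2)}\le(2\varepsilon^6)^K\le\varepsilon^{10}$. Over all cells, the two kinds of failure cost at most $2SK\varepsilon^{10}<\delta/100$. Outside them $\norm{\hat P(w)-P(w)}\le1/(2L)$, so every $y\in\R^K$ satisfies
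\[
\norm{y}\le L\norm{P(w)y}\le L\norm{\hat P(w)y}+\tfrac12\norm{y}.
\]
Thus $\norm{y}\le2L\norm{\hat P(w)y}$, which is Item 2.
\end{proof}

When $|\Pi|\ge2$, let $\Delta_\rec,\Delta_\str\in[0,1]$ be the differences between the values of the best and second-best policies. When they are positive, let $\pi^\star_\rec,\pi^\star_\str$ be the maximizers. Let $\tau_\rec$ and $\tau_\str$ be the times at which BRACE commits or stops. Operational regret up to time $T$ is $\sum_{i\le T}\bigl(g_{\pi^\star_\rec(W_i)}(W_i)-g_{Z_i}(W_i)\bigr)$. We write $\Ot(H)$ for a quantity bounded by an absolute constant times $H\,(\log(SK/\delta)+\log\log(3H))$.

\begin{theorem}[The BRACE guarantees]\label{thm:main}
On a single event of probability at least $1-\delta$, Algorithm~1 has the following properties.
\begin{enumerate}[leftmargin=1.5em]
    \item \textbf{INF.} Under Assumption~\ref{asm:hom}, $V^\str(\pi)\in[\LCB_r(\pi),\UCB_r(\pi)]$ for all $r$ and $\pi\in\Pi$, so the displayed intervals are valid at all times. The operational intervals cover $V^\rec(\pi)$ in the same sense, without either assumption.
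    \item \textbf{REC.} If $\Delta_\rec>0$, the algorithm commits to $\pi^\star_\rec$ at a time
    \[
    \tau_\rec=\Ot\!\left(\frac{K}{\nu_{\min}\Delta_\rec^2}+\frac{S^2}{\Delta_\rec^2}\right),
    \]
    and its operational regret at every horizon is at most $\tau_\rec$.
    \item \textbf{TRT.} If $\Delta_\str>0$ and Assumptions~\ref{asm:hom} and~\ref{asm:id} hold, the algorithm returns $\pi^\star_\str$ at a time
    \[
    \tau_\str=\Ot\!\left(\frac{L^2K^2}{\nu_{\min}\Delta_\str^2}+\frac{S^2}{\Delta_\str^2}\right).
    \]
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:cover} gives Item 1, and implies that only the optimal policy can ever be separated. For Items 2 and 3, let $\Delta$ be the relevant gap and put
\[
h=\frac{50}{\Delta^2}\quad\text{(REC)},\qquad
h=\frac{900L^2K}{\Delta^2}\quad\text{(TRT)},\qquad
H=\frac{4Kh}{\nu_{\min}}+\frac{50S^2}{\Delta^2}.
\]
Apply Lemma~\ref{lem:phase} at the first phase $r$ with $t_r\ge H\lambda_r$. Doing so for both objectives keeps the total failure probability below $\delta$.

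In this phase $\eta\le S\sqrt{\lambda/(2t)}\le\Delta/10$. For REC, $b(w)\le1/\sqrt{2h}=\Delta/10$. For TRT, \eqref{eq:radii} gives
\[
\norm{\hat P(w)^{-1}}\,a(w)\le2L\sqrt{K/h}=\Delta/15,
\]
so every context is certified and $c(w)\le\frac32\cdot\frac{\Delta}{15}=\Delta/10$. In both cases each policy interval contains its value and has length at most $2\Delta/5<\Delta/2$. The optimal policy is therefore separated, and $\tau\le t_r$.

Since $\lambda_j=\lambda_0+2\log(j+1)$, we have $r=O(\log(H\lambda_0))$. Minimality of $r\ge1$ then gives $t_r\le2H\lambda_r=\Ot(H)$. Finally, each round up to $\tau_\rec$ adds at most $1$ to the regret, and later rounds add nothing.
\end{proof}

\begin{remark}[The confidence level]
With the radii as displayed, the union bounds indicated in \cite[Lemma~6.1]{dellapenna2026} already total $\zeta(2)\delta>\delta$ before the compliance rows are counted. Rescaling $\delta$ would repair this. The proof above needs no rescaling.
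\end{remark}

\section{The Stated Rates: A Counterexample and a Repair}

The proof of Theorem~\ref{thm:main} is complete. We now show that its departures from the rates in~\cite{dellapenna2026} are forced by the algorithm. The correction $\eta$ adds up $S$ radii, and the logarithm in $a(w,z)$ contains $2^K$.

\begin{proposition}[Both corrections are necessary]\label{prop:lower}
For all $S\ge1$, $K\ge2$ and $\Delta\in(0,1]$, there is an instance satisfying both assumptions, with $|\Pi|=2$, $L=1$, $\nu_{\min}=1/S$ and $\Delta_\rec=\Delta_\str=\Delta$, on which every run has
\[
\tau_\rec>\frac{2S^2}{\Delta^2},\qquad \tau_\str>\frac{\max\{2S^2,K^2\}}{\Delta^2}.
\]
\end{proposition}

\begin{proof}
Take $\nu$ uniform, $C(z)=z$, $Y(1)=(1+\Delta)/2$, and $Y(x)=(1-\Delta)/2$ for $x\ne1$. Let $\Pi$ consist of the constant policies $1$ and $2$. The estimates $\hat g$, $\hat P$ and $\hat\mu$ are exact whenever they are defined, so the interval of a policy with value $V$ contains $[V-\eta,V+\eta]$. Separation thus requires $2\eta<\Delta$. As $\eta^2>S^2/(2t)$, it requires $t>2S^2/\Delta^2$.

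Now let $t\le K^2/\Delta^2$. Every context has a cell with $N\le t/K$, so a certified context has $c(w)\ge a(w)\ge\sqrt{2K^2\log(2)/t}>\Delta$. Every structural local interval therefore contains $1/2$, whether or not its context is certified. So do both policy intervals, and neither policy is separated.
\end{proof}

On this instance both rates stated in~\cite{dellapenna2026} equal $SK/\Delta^2$ up to logarithms. Fixing $K=2$ and letting $S$ grow contradicts both. Fixing $S=1$ and letting $K$ grow contradicts the TRT rate, even if $\nu$ is known and $\eta$ is dropped.

The residual argument also shows how to shrink the radii responsible.

\begin{proposition}[Smaller radii]\label{prop:trim}
In Algorithm~1, replace $c(w)$ by $3\norm{\hat P(w)^{-1}}\,b(w)$ and $\eta$ by $\sqrt S\,d$. Then Theorem~\ref{thm:main} holds with
\[
\tau_\rec=\Ot\!\left(\frac{K}{\nu_{\min}\Delta_\rec^2}\right),\qquad
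\tau_\str=\Ot\!\left(\frac{L^2K}{\nu_{\min}\Delta_\str^2}+\frac{L^2K^2}{\nu_{\min}}\right).
\]
\end{proposition}

\begin{proof}
Inequalities \eqref{eq:local} and \eqref{eq:agg} already give coverage with these radii. Repeat the proof of Theorem~\ref{thm:main} with the same $h$ for REC, with $h=1800L^2/\Delta^2+50L^2K$ for TRT, and with $H=4Kh/\nu_{\min}$. Since $1/\nu_{\min}\ge S$, we have $H\ge50S/\Delta^2$, so $\sqrt S\,d\le\Delta/10$. For TRT, certification follows from $2L\sqrt{K/h}\le2/\sqrt{50}<1/2$, and the new local radius is at most $6L/\sqrt{2h}\le\Delta/10$. The rest is unchanged.
\end{proof}

\begin{remark}[The gap-free term]
The term $L^2K^2/\nu_{\min}$ is absorbed when $\Delta_\str\le K^{-1/2}$. For larger gaps we do not recover the stated TRT rate, and we make no claim about what a different certification rule could achieve.
\end{remark}

\section{Conclusion}

The BRACE guarantees separate into two elementary facts. Validity is Hoeffding's inequality for a reward, a residual and a context frequency, and it does not involve the true compliance matrix. Termination needs that matrix only at one phase and only to accuracy $1/(2L)$. Keeping the two apart gives a short proof at the nominal confidence level, and it shows which factors of $S$ and $K$ the original radii cost.

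\begin{thebibliography}{99}

\bibitem{anderson1949}
T. W. Anderson and Herman Rubin.
\newblock Estimation of the parameters of a single equation in a complete system of stochastic equations.
\newblock \emph{Annals of Mathematical Statistics}, 20(1):46--63, 1949.

\bibitem{azar2013}
Mohammad Gheshlaghi Azar, R\'emi Munos, and Hilbert J. Kappen.
\newblock Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model.
\newblock \emph{Machine Learning}, 91(3):325--349, 2013.

\bibitem{canonne2020}
Cl\'ement L. Canonne.
\newblock A short note on learning discrete distributions.
\newblock \emph{arXiv preprint arXiv:2002.11457}, 2020.

\bibitem{chernoff1952}
Herman Chernoff.
\newblock A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations.
\newblock \emph{Annals of Mathematical Statistics}, 23(4):493--507, 1952.

\bibitem{dellapenna2026}
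Nicol\'as Della Penna.
\newblock What do we care about in bandits with noncompliance? BRACE: Bandits with recommendations, abstention, and certified effects.
\newblock \emph{arXiv preprint arXiv:2603.09532}, 2026.

\bibitem{dellapenna2016}
Nicol\'as Della Penna, Mark D. Reid, and David Balduzzi.
\newblock Compliance-aware bandits.
\newblock \emph{arXiv preprint arXiv:1602.02852}, 2016.

\bibitem{evendar2006}
Eyal Even-Dar, Shie Mannor, and Yishay Mansour.
\newblock Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems.
\newblock \emph{Journal of Machine Learning Research}, 7:1079--1105, 2006.

\bibitem{gautier}
Eric Gautier and Christiern Rose.
\newblock High-dimensional instrumental variables regression and confidence sets.
\newblock \emph{arXiv preprint arXiv:1105.2454}.
\newblock The 2012 version, by Eric Gautier and Alexandre B. Tsybakov, is arXiv:1812.11330.

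\bibitem{hoeffding1963}
Wassily Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{horowitz2018}
Joel L. Horowitz.
\newblock Non-asymptotic inference in instrumental variables estimation.
\newblock \emph{arXiv preprint arXiv:1809.03600}, 2018.

\bibitem{kallus2018}
Nathan Kallus.
\newblock Instrument-armed bandits.
\newblock In \emph{Proceedings of Algorithmic Learning Theory}, PMLR 83, pages 529--546, 2018.
\newblock Theorem numbering follows arXiv:1705.07377.

\bibitem{weissman2003}
Tsachy Weissman, Erik Ordentlich, Gadiel Seroussi, Sergio Verd\'u, and Marcelo J. Weinberger.
\newblock Inequalities for the $L_1$ deviation of the empirical distribution.
\newblock Technical Report HPL-2003-97, Hewlett-Packard Laboratories, 2003.

\bibitem{xia2024}
Eric Xia, Martin J. Wainwright, and Whitney Newey.
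\newblock Instrumental variables: A non-asymptotic viewpoint.
\newblock \emph{arXiv preprint arXiv:2410.02015}, 2024.

\bibitem{zhao2024}
Yao Zhao, Kwang-Sung Jun, Tanner Fiez, and Lalit Jain.
\newblock Adaptive experimentation when you can't experiment.
\newblock \emph{arXiv preprint arXiv:2406.10738}, 2024.

\end{thebibliography}
\end{document}
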